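# HOW MANY MODEL CALLS DOES A KERNELIZED ENSEMBLE OF DIFFUSION MODELS NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernelized stochastic interpolants build an accurate drift as a linear combination of $P$ weak pretrained models, and then evaluate all $P$ at every sampling step. We ask how much of this cost can be avoided when the models are black boxes. Our targets are distributions on the ball of radius $\sqrt d$ in $\mathbb R^d$, convolved with a standard Gaussian. We assume that the combined drift is highly accurate near typical points, and that each model is everywhere within $\Delta$ of it. For $1\le\Delta\le d$, drawing one sample requires $\tilde\Omega(\sqrt d\,\min\{P,\Delta\})$ model calls in the worst case, even with equal weights. For $d^{1/8}\le\Delta\le\sqrt d$, we construct a sampler with superpolynomially small total variation error that makes $\tilde O(\Delta\sqrt d)$ calls in expectation, whatever the value of $P$. The optimal cost is therefore $\tilde\Theta(\Delta\sqrt d)$ when $d^{1/8}\le\Delta\le\min\{P,\sqrt d\}$. In this range the price of weak models is linear in their disagreement, whereas averaging their errors away has a quadratic price.

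## 1 INTRODUCTION

Many weak diffusion models can be easier to obtain than one strong model. The paper *Training-Free Generative Modeling by Kernelizing Pretrained Diffusion Models* (KPDM below; see also Coeurdoux et al., 2026) exploits this by fitting a drift $\sum_i\eta^i_tb^i_t$ with linear solves. It lists "single-model inference" among the advantages of the method over ordinary ensembles. Its Algorithm 1, however, calls every model at every step.

A better sampler might remove this overhead. One randomly chosen model gives an unbiased estimate of the combined drift, and the sampler injects noise anyway. If the estimate has error $\Delta$, averaging $\Delta^2$ calls makes the error of order one. It is natural to hope that the diffusion coefficient can absorb the error at no cost.

We show that it can absorb only part of it. For bounded targets with unit Gaussian smoothing and an accurate combined drift (Section 2.1), our contributions are:

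- **A lower bound.** For $1\le\Delta\le d$, every black-box sampler needs $\tilde\Omega(\sqrt d\min\{P,\Delta\})$ calls on some ensemble. When $P\le\Delta$, the known $\sqrt d$ barrier for one model is multiplied by the full ensemble size.
- **A sampler.** For $d^{1/8}\le\Delta\le d$, the SDE of KPDM can be simulated to high accuracy with $\tilde O(\Delta\sqrt d+\Delta^2)$ single-model calls. The combined drift is never computed accurately at any point.
- **The optimal rate.** The two bounds match up to logarithms when $d^{1/8}\le\Delta\le\min\{P,\sqrt d\}$.

### 1.1 RELATED WORK

We use the framework of stochastic interpolants (Albergo et al., 2023). Razafindralambo et al. (2026) study the sample quality of **ensembles of diffusion models**. Our subject is their inference cost.

The closest work is the **query lower bound** of Xun & Price (2026), who prove that $\tilde\Omega(\sqrt d)$ calls to one accurate score are necessary. We borrow their random codebook of hidden size and their masking of atypical queries. Hiding a signal in a rare, amplified oracle response is an idea from stochastic optimization (Arjevani et al., 2023). The new step is a first-moment estimate. Although the signal can have norm of order $\sqrt d$, its expected norm is polylogarithmic even at the informative noise levels. Two recent preprints (arXiv:2612.27482, arXiv:2612.31494) refine the single-model theory in terms of score accuracy, and the first reports nearly $\sqrt d$ calls for accurate scores. We do not use their results. In our setting, each call may have an error that grows with $d$.

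On the side of **algorithms**, Benton et al. (2024) obtain $\tilde O(d)$ steps at fixed accuracy. Chen et al. (2026a,b) obtain high accuracy by rejection sampling from gradient information, including stochastic gradients in the log-concave case. Our sampler uses path-space rejection with a Poisson coin (Beskos & Roberts, 2005; Beskos et al., 2006) and a multilevel decomposition (Giles, 2008). Its sublinear cost comes from a small diffusion coefficient, a bounded estimator of the Itô integral, and a step-size test that works with noisy calls.

## 2 SAMPLING FROM A KERNELIZED ENSEMBLE

### 2.1 TARGETS, ENSEMBLES, AND MODEL CALLS

Throughout, $d$ is large, $\ell=\lceil\log^2d\rceil$, and $c,C$ denote positive absolute constants.

**Definition 2.1** (Target and interpolant). *Let $\nu$ be supported on $\{|a|\le\sqrt d\}$. The target is $\mu=\nu*\mathsf N(0,\mathrm{Id})$. For independent $a\sim\nu$ and $z\sim\mathsf N(0,\mathrm{Id})$, set*
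$$I_t=ta+z,\qquad b_t(x)=\mathbb E[a\mid I_t=x].$$

These are the marginals and velocity of the interpolant to $\mu$ with $\alpha^2+\beta^2=1$, using $\beta$ as time. The score of $I_t$ is $tb_t(x)-x$. For every $\epsilon\ge0$, the solution of
$$dX_t=B_t(X_t)\,dt+\sqrt{2\epsilon}\,dW_t,\qquad B_t(x)=b_t(x)+\epsilon\,(tb_t(x)-x),\tag{1}$$
started from $\mathsf N(0,\mathrm{Id})$, has the law of $I_t$ at each time.

**Definition 2.2** (Ensemble and disagreement). *An ensemble consists of measurable fields $b^1,\dots,b^P$ and nonzero weights $\eta_t\in\mathbb R^P$, with combined drift $\bar b_t=\sum_i\eta^i_tb^i_t$. Its one-call estimate is*
$$G_t(x)=\|\eta_t\|_1\operatorname{sign}(\eta_t^i)\,b^i_t(x),\qquad i\text{ drawn with probability }|\eta^i_t|/\|\eta_t\|_1 .$$
*The ensemble has **disagreement** at most $\Delta$ if $|G_t(x)-\bar b_t(x)|\le\Delta$ always.*

Note that $\mathbb EG=\bar b$. For positive weights summing to one, the condition is just $|b^i-\bar b|\le\Delta$. Each occurrence of $G$ below uses a fresh index.

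**Definition 2.3** (Accuracy). *The ensemble is **accurate** if, for each $t\in[0,1]$, with probability at least $1-e^{-\ell}$ over $I_t$,*
$$|\bar b_s(y)-b_s(y)|\le e^{-\ell}\quad\text{whenever } s\in[0,1],\ |s-t|\le d^{-1/2},\ |y-I_t|\le1.\tag{2}$$

This includes exact recovery of the drift, the ideal case in KPDM.

A *sampler* knows $d,P,\Delta$ and the weights. It adaptively chooses triples $(i,t,x)$ and receives $b^i_t(x)$. It has no other information about the target, and its computation is unrestricted. Let $Q(d,P,\Delta)$ be the least worst-case expected number of calls needed to output one sample within total variation distance $1/2$ of $\mu$. The worst case is over all targets and all accurate ensembles of $P$ models with disagreement at most $\Delta$.

### 2.2 THE COST OF INFERENCE

**Theorem 2.4.** *Let $d$ be sufficiently large, $P\ge1$ and $1\le\Delta\le d$.*

*(i) Even for ensembles with $\eta^i_t\equiv1/P$,*
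$$Q(d,P,\Delta)\ge \frac{c\,\sqrt d\,\min\{P,\Delta\}}{\log^4d}.$$

*(ii) If $\Delta\ge d^{1/8}$, then on every accurate ensemble with disagreement at most $\Delta$, Algorithm 1 has total variation error at most $e^{-c\log^2d}$. It makes at most $(\Delta\sqrt d+\Delta^2)\log^Cd$ calls in expectation.*

*In particular, $Q(d,P,\Delta)=\tilde\Theta(\Delta\sqrt d)$ for $d^{1/8}\le\Delta\le\min\{P,\sqrt d\}$.*

Part (i) is proved in Section 3 and Appendix C, and part (ii) in Appendices A and B.

To see where the rate comes from, freeze the answer $v$ of one call for a time $h$. The log-likelihood ratio between (1) and this proposal has variance about $h\Delta^2/\epsilon$. Rejection sampling can correct the proposal if this variance is small. To estimate the ratio from a few calls, we need $b$ to be analytic on the scale $\sqrt{\epsilon h}$ of the injected noise, which requires $\epsilon h\le1/d$. The two constraints balance at
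$$\epsilon\approx\Delta/\sqrt d,\qquad h\approx1/(\Delta\sqrt d).$$
The drift can change much faster than this at some points, so the sampler must detect those points and shorten its steps there.

---

**Algorithm 1:** Generation with Single-Model Calls

**set:** $R=\sqrt d+\Delta+1$, $\epsilon=\Delta/R$, and a large absolute constant $A$

**initialize:** $x\sim\mathsf N(0,\mathrm{Id})$ and $U\sim\mathrm{Unif}[0,1]$; run Advance$([-U,2-U])$

**procedure** Advance$(J)$:

1. If $J\cap[0,1]$ has length zero, return. Otherwise write it as $[t,t+h']$, and put $h=|J|$, $H=\ell^Ah$ and $v=G_t(x)$.
2. Run the test of Appendix B.1. If it fails and $h<d^{-3}$, abort. If it fails and $h\ge d^{-3}$, run Advance on the left half of $J$, then on the right half, and return.
3. Draw a proposal path $Y_\tau=x+\tau v+\sqrt{2\epsilon}\,W_\tau$ on $[0,h']$.
4. Draw $N\sim\mathrm{Poisson}(2)$ and, given the path, independent estimates $\hat\Psi_1,\dots,\hat\Psi_N\in[-1,1]$ of its log-likelihood ratio (Appendix B.3).
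5. With probability $\prod_n(1+\hat\Psi_n)/2$, set $x=Y_{h'}$ and return. Otherwise go to step 3.

**output:** $x$

---

### 2.3 PRACTICAL CONSIDERATIONS

The range $d^{1/8}\le\Delta\le\sqrt d$ corresponds to a per-coordinate disagreement between $d^{-3/8}$ and $1$. We have not optimized the logarithmic factors, and we count only model calls.

The lower bound concerns a sampler whose only precomputed information is the weights. It does not rule out distillation, or savings across many samples.

Outside the range stated in Theorem 2.4 our bounds need not match. For $\Delta<d^{1/8}$, part (ii) gives only $\tilde O(d^{5/8})$. For $P<\Delta$, one can evaluate $\bar b$ in full, which gives $\tilde O(Pd^{5/8})$ by part (ii). Any single-model sampler that uses nearly $\sqrt d$ calls under Definition 2.3 would nearly match part (i) in that case.

## 3 AN ENSEMBLE THAT IS EXPENSIVE TO SAMPLE

### 3.1 A HIDDEN CODEBOOK

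Let $\nu^0=\mathsf N(0,\mathrm{Id}/4)$, whose velocity is $b^0_t(x)=tx/(4+t^2)$. Put
$$\mathcal C(t)=\tfrac d2\log(1+t^2/4),\qquad r=C_0\sqrt{d\ell},$$
with $C_0$ a large constant. Draw $m$ uniformly among the powers of two for which $M=\log m$ lies in $[\mathcal C(1)/4,\mathcal C(1)/2]$. Draw $m$ independent codewords from $\nu^0$, and let $\nu$ be uniform on them.

Call the code *good* if all codewords have norm at most $\sqrt d$, and all but a fraction $e^{-2\ell}$ satisfy $\big||a|^2-d/4\big|\le r/10$. We have $\nu^0(|a|>\sqrt d)\le e^{-0.8d}$ and $m\le e^{0.06d}$. Chi-square concentration and Markov's inequality then show that the code is good with probability $1-o(1)$.

Call $(t,x)$ *near* if
$$\big||x|^2-(1+t^2/4)d\big|\le r\quad\text{and}\quad|x-ta|^2\le d+r\ \text{ for some codeword }a.\tag{3}$$
Define the signal
$$e_t(x)=(b_t(x)-b^0_t(x))\,\mathbf 1\{(t,x)\text{ is near and }|b_t(x)-b^0_t(x)|>e^{-\ell}\}.$$

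For a good code, $\bar b=b^0+e$ is accurate. Indeed, with probability at least $1-e^{-\ell}$, the three quantities $\big||a|^2-d/4\big|$, $\big||z|^2-d\big|$ and $|z\cdot a|$ are at most $r/10$. Moving within the neighborhood in (2) changes the expressions in (3) by $O(\sqrt d)$. Hence the whole neighborhood is near.

**Lemma 3.1.** *For each fixed $(t,x)$, over the choice of $m$ and the code,*
$$\mathbb P(e_t(x)\ne0)\le C\sqrt{\ell/d},\qquad \mathbb E\big[|e_t(x)|\,\mathbf 1_{\rm good}\big]\le C\ell^2/\sqrt d,\qquad\mathbb P((1,x)\text{ is near})\le e^{-r}.$$

The proof is in Appendix C.

### 3.2 SPLITTING THE SIGNAL AMONG WEAK EXPERTS

Where $e=0$, let every model return $b^0$. Elsewhere, put
$$\Lambda=\max\{1,\Delta/|e|\},\qquad \omega_k=\min\{\Lambda,(P-(k-1)\Lambda)_+\},\qquad b^i=b^0+\omega_{\sigma(i)}\,e,$$
where $\sigma$ is one uniformly random permutation of $\{1,\dots,P\}$.

Since $\sum_k\omega_k=P$, the models average to $\bar b$. If $|e|\ge\Delta$, they all equal $\bar b$. Otherwise $|\omega_k-1||e|\le\Lambda|e|=\Delta$. So the disagreement is at most $\Delta$.

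At most $1+P|e|/\Delta$ models differ from $b^0$ at any point. By Lemma 3.1, for a fixed call $(i,t,x)$,
$$\mathbb P\big(\text{the code is good and }b^i_t(x)\neq b^0_t(x)\big)\le p:=\frac{C\ell^2}{\sqrt d\,\min\{P,\Delta\}}.\tag{4}$$

*Proof of Theorem 2.4(i).* Take a sampler with error at most $1/2$ and expected cost at most $q$ on every admissible instance. For a good code, $\mu$ gives mass $1-o(1)$ to the points that are near at $t=1$. So with probability at least $1/2-o(1)$, the code is good and the output is near.

Run the sampler a second time with the same randomness, answering every call with $b^0$. This null run is independent of the instance. If the code is good and the real output is near, then one of the following occurs:

- The real run makes more than $10q$ calls. This has probability at most $1/10$.
- One of the first $10q$ calls of the null run has a different answer in the real instance. By (4), this has probability at most $10qp$.
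- The null run outputs a near point. This has probability at most $e^{-r}$.

Hence $q\ge c/p$. $\square$

## 4 CONCLUSION

Even when a kernelized ensemble recovers the drift accurately, it cannot in general be sampled at the cost of one strong model. It need not cost $P$ strong models either. For our targets and $d^{1/8}\le\Delta\le\min\{P,\sqrt d\}$, the optimal number of calls is $\Delta\sqrt d$ up to logarithms. The restriction $\Delta\ge d^{1/8}$ enters through our use of straight proposal paths. Whether curved proposals extend the rate to all $\Delta\ge1$ remains open.

# A POSTERIORS, TILTS, AND INTERPOLATION

In Appendices A and B we assume $d^{1/8}\le\Delta\le d$, so that $R^{3/2}/\Delta\le CR\Delta$. We write $X\lesssim Y$ for $X\le C\ell^CY$, with $C$ independent of $A$. A quantity is *negligible* if it is at most $d^Ce^{-c\ell}$. The abbreviation *whp* means outside an event of negligible probability.

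## A.1 TILTING THE POSTERIOR

Fix $(t,x)$. Let $\pi=\pi_{t,x}\propto e^{tx\cdot a-t^2|a|^2/2}\nu(da)$ be the posterior, with mean $b$ and covariance $\Sigma$. Then $\nabla b=t\Sigma$. Put $F=\|\nabla b\|_{\rm F}$ and $\lambda=\|\Sigma\|_{\rm op}$, and regard $z=x-ta$ as a function of $a$. The posterior at $(t+\tau,x+\tau v+y)$ is proportional to $e^\varphi\pi$, where
$$\varphi=\tau\,z\cdot a+t\tau\,v\cdot a+(t+\tau)\,y\cdot a+\tau^2(v\cdot a-|a|^2/2).\tag{5}$$

We measure real or complex functions of $a$ with the seminorm
$$\|\varphi\|=\inf\{s>0:\ \mathbb E_\pi e^{|\varphi-k|/s}\le2\text{ for some constant }k\}.$$
We have $\|\varphi\|\le2\sup|\varphi|$. By Jensen's inequality, $\mathbb E_\pi e^{|\varphi-k|/s}\le e^n$ with $n\ge1$ implies $\|\varphi\|\le2ns$.

**Lemma A.1.** *(a) If $\|\varphi\|<1/4$, then $\mathbb E_\pi e^\varphi\ne0$ and $|\mathbb E_\pi[ae^\varphi]/\mathbb E_\pi e^\varphi|\le2R$.*

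*(b) If $\varphi$ is real and $\|\varphi\|<1/\ell$, then $\pi'\propto e^\varphi\pi$ satisfies $\|d\pi'/d\pi\|_{L^\ell(\pi)}\le2$. Consequently $\mathbb E_{\pi'}f\le5(\mathbb E_\pi f+1)$ whenever $0\le f\le d^C$. The same comparison holds between $\pi'\otimes\pi'$ and $\pi\otimes\pi$.*

*Proof.* In (a), a suitable $k$ gives $\mathbb E_\pi|e^{\varphi-k}-1|\le2^{1/4}-1<1/5$. In (b), a suitable $k$ gives $\|e^{\varphi-k}\|_{L^\ell}\le2^{1/\ell}$ and $\mathbb E_\pi e^{\varphi-k}\ge2^{-1/\ell}$. Hölder's inequality then gives $\mathbb E_{\pi'}f\le2(\sup f)^{1/\ell}(\mathbb E_\pi f)^{1-1/\ell}$, with $4$ in place of $2$ for products. $\square$

Call $(t,x)$ *typical* if $|x|\le3R$, the inequality in (2) holds around $x$, and
$$\|z\cdot a\|+\big\|t^2|a|^2\big\|\le C\ell R .\tag{6}$$
For each $t$, the point $(t,I_t)$ is typical whp. To see this, note that $e^{|z\cdot a|/R}$ and $e^{||z|^2-d|/(4R)}$ have bounded expectations. Their posterior expectations are therefore at most $e^\ell$ whp. Now use $t^2|a|^2=|x|^2-|z|^2-2t\,z\cdot a$.

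In the same way, for fixed $(t,x)$, a standard Gaussian vector $u$ satisfies whp
$$\|u\cdot a\|\le2\ell R,\qquad|u|\le2R.\tag{7}$$

## A.2 HOW FAST THE POSTERIOR MOVES

A dot denotes $\partial_t+b\cdot\nabla$. By the continuity equation, this derivative of $\log(d\pi/d\nu)$ is
$$L=z\cdot(a-b)+\operatorname{div}b .$$
Equivalently, $L$ is $z\cdot a+t\,b\cdot a$ minus its posterior mean. Thus $\dot b=\mathbb E_\pi[(a-b)L]$, and $|\dot b|\le\sqrt\lambda\,S$ with $S^2=\mathbb E_\pi L^2$. Define
$$\kappa=\|t\,b\cdot a\|,\qquad\Gamma=R\Delta+\frac{F^2}{R\Delta}+\frac{\sqrt{\lambda+1}\,(S+R)}{\Delta}.$$

**Lemma A.2.** *For $y>0$, up to a negligible additive term,*
$$\int_0^1\mathbb P\big((\kappa+\Gamma)(t,I_t)>y\big)\,dt\lesssim R\Delta/y .$$

*Proof.* **Moments.** Given $a$, the variable $L$ is the Gaussian divergence of the field $z\mapsto a-b_t(ta+z)$. Gaussian integration by parts gives
$$\mathbb EL^2=\mathbb E|a-b|^2+\mathbb EF^2,\qquad \tfrac d{dt}\mathbb E|b|^2=2\,\mathbb E[(a\cdot b)L]=2t\,\mathbb E\|\Sigma\|_{\rm F}^2 .$$
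The second formula is the standard covariance identity of stochastic localization (see Benton et al., 2024). All these quantities make sense for real $t$, and their laws are even in $t$. Integrating over $[-1,2]$ gives $\int\mathbb E(F^2+S^2)\le CR^2$.

For $|t|\le1/R$ use $\lambda\le R^2$. Elsewhere use Cauchy–Schwarz and $\int|t|\,\mathbb E\|\Sigma\|_{\rm F}^2\le R^2$. This gives $\int\mathbb E\lambda\lesssim R$. Hence $\int\mathbb E\sqrt{\lambda+1}(S+R)\lesssim R^{3/2}$ and $\int\mathbb E\Gamma\lesssim R\Delta$. Markov's inequality now handles $\Gamma$.

**The tail of $\kappa$.** Let $v=b_t(I_t)+\Delta u$ with $u$ an independent standard Gaussian. Let $f_t(a,x,v)$ be the density of $(a,I_t,v)$ with respect to $\nu(da)\,dx\,dv$. Differentiating its two Gaussian factors gives
$$(\partial_t+v\cdot\nabla_x)\log f_t=L-\Delta\,z\cdot u+\frac{u\cdot\dot b}\Delta+(u\cdot\nabla b\,u-\operatorname{div}b).$$
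Let $\Omega(t)$ be the expected absolute value of this expression. The moment bounds give $\int_{-1}^2\Omega\lesssim R\Delta$.

Fix $0<s\le1/(R\Delta)$. The shear $(x,v)\mapsto(x+sv,v)$ preserves Lebesgue measure, so
$$\sum_\pm\big\|f_{t\pm s}(a,x\pm sv,v)-f_t(a,x,v)\big\|_{L^1}\le\int_{t-s}^{t+s}\Omega .$$
The $L^1$ distance between two joint laws bounds the expected total variation distance between their conditionals. So, outside an event of probability $8\int_{t-s}^{t+s}\Omega$, both posteriors $\pi_{t\pm s,x\pm sv}$ are within $1/8$ of $\pi$.

In that case each of their densities with respect to $\pi$ is below $1/2$ on a set of $\pi$-measure at most $1/4$. Choose $a_0$ where both are at least $1/2$. Put $\zeta=z\cdot a+t\,v\cdot a$. When $|u|\le2R$, the last term of (5) with $\tau=\pm s$ is at most $4$ in absolute value. Therefore $\mathbb E_\pi e^{\pm s(\zeta-\zeta(a_0))}\le2e^8$, and $\|\zeta\|\le C/s$. Whenever (6) and (7) also hold,
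$$\kappa\le\|\zeta\|+\|z\cdot a\|+\Delta\|u\cdot a\|\le C\ell/s .$$
Take $s=C\ell/y$ and integrate in $t$. This proves the bound for $y\ge C\ell R\Delta$. For smaller $y$ it is trivial. $\square$

## A.3 INTERPOLATION

**Lemma A.3.** *Let $T$ be an interval, and let $p$ be the polynomial of degree below $\ell$ interpolating vector values $y_1,\dots,y_\ell$ at its Chebyshev nodes. Then*
$$\sup_T\big(|p|+|T||p'|\big)\le3\ell^3\max_k|y_k| .$$
*Suppose the values come from a function $f$ that is holomorphic and bounded by $d^C$ within distance $10|T|$ of the midpoint. Then $\sup_T(|f-p|+|T||f'-p'|)$ is negligible.*

*Proof.* The Lebesgue constant is at most $\ell$, and Markov's polynomial inequality gives $|T|\sup|p'|\le2\ell^2\sup|p|$. For the second claim, subtract from $f$ its Taylor polynomial of degree $\ell-1$. Bound the remainder by Cauchy's estimates, and its interpolant by the first claim. $\square$

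# B PROOF OF THEOREM 2.4(ii)

In B.1–B.3, $(t,x)$ is typical and $h,h',H,v$ are as in Algorithm 1. Thus $|v|\le R$ and $|v-b|\le\Delta+e^{-\ell}$.

## B.1 THE STEP-SIZE TEST

Let $T=[-2h,2h]\cap[-t,1-t]$. The test checks the following conditions in order, and stops at the first failure. It uses $O(\ell^2)$ calls.

- **T0.** $HR\Delta\le1$.
- **T1.** $tH\,v\cdot\big(G_t(x+Hv)-G_t(x-Hv)\big)\le4$.
- **T2.** For each of $\ell$ independent standard Gaussians $u$, the interpolant $p$ of $\delta\mapsto G_t(x+\delta u)$ on $[0,1/(\ell^2R)]$ satisfies $H|p'(0)|^2\le R\Delta$.
- **T3.** $|G_{t+\tau}(x+\tau v)-v|\le4\Delta$ at the $\ell$ Chebyshev nodes $\tau$ of $T$.

Under T0 and (7), all these calls lie in the neighborhood (2). Also, by (5) and (6), for complex $|\tau|\le50h$,
$$\|\varphi\|\lesssim h\big(R+\|t\,v\cdot a\|\big)+\|y\cdot a\|.\tag{8}$$

**Lemma B.1.** *For $A$ large, the following hold whp. If the test passes, then*
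$$\|t\,v\cdot a\|\le C/H,\qquad HF^2\lesssim R\Delta,\qquad\sup_{\tau\in T}|b_{t+\tau}(x+\tau v)-v|\lesssim\Delta.\tag{9}$$
*If it fails, then $H(\kappa+\Gamma)\gtrsim1$.*

*Proof.* Failure of T0 gives $H\Gamma>1$. Assume T0 from now on.

**T1.** Let $K(\theta)=\log\mathbb E_\pi e^{\theta tH\,v\cdot(a-b)}$. This function is convex, with $K(0)=K'(0)=0$. The tested quantity is within $3$ of $K'(1)-K'(-1)$. Passing therefore gives $K(\pm1)\le7$, and hence the first bound in (9).

Conversely, $\|t\,v\cdot a\|\le\kappa+4R\Delta$. If $H(\kappa+R\Delta)\le c$, then $K''\le1/2$ on $[-1,1]$, and T1 passes.

**T2.** By (7), the tilt $t\delta\,u\cdot a$ has seminorm at most $22/\ell$ on the disc in Lemma A.3. Lemmas A.1(a) and A.3 give $|p'(0)-\nabla b\,u|\lesssim R\Delta$. By the Paley–Zygmund inequality, $|\nabla b\,u|^2\ge F^2/2$ with probability at least $1/12$. Whp this occurs for one of the $\ell$ draws, so passing gives the second bound in (9).

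Conversely, $|\nabla b\,u|\lesssim F$ whp. So failure implies $H(F^2+R^2\Delta^2)\gtrsim R\Delta$.

**T3.** Once T1 has passed, (8) with $y=0$ gives $\|\varphi\|\lesssim\ell^{-A}$. Lemmas A.1(a) and A.3 then extend the bound at the nodes to all of $T$. This is the third bound in (9).

Conversely, for $\tau\in T\setminus\{0\}$, up to an additive constant,
$$\varphi/\tau=L+t(v-b)\cdot a+\tau(v\cdot a-|a|^2/2).$$
Its standard deviation under $\pi$ is at most $S+2t\Delta\sqrt\lambda+CR$. Along the tilts $e^{\theta\varphi}\pi$, $0\le\theta\le1$, the derivative of the mean is the covariance of $a$ and $\varphi$. Cauchy–Schwarz and Lemma A.1(b) give
$$|b_{t+\tau}(x+\tau v)-b|\le Ch\sqrt{\lambda+1}\,\big(S+t\Delta\sqrt\lambda+R\big)\le Ch\Delta\Gamma,$$
using $t\lambda\le F\le\Gamma$. So T3 passes if $h\Gamma\le c$. $\square$

## B.2 THE DRIFT NEAR THE PROPOSAL

In B.2 and B.3, condition on $v$ and assume T0 and (9). Our choice of $\epsilon$ gives
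$$\epsilon hR^2=h\Delta^2/\epsilon=hR\Delta\le\ell^{-A}.\tag{10}$$

**Lemma B.2.** *Fix $\tau\in T$ and $0\le\delta\le2\sqrt{\epsilon h}$, and let $u$ be standard Gaussian. Whp the point $(t+\tau,x+\tau v+\delta u)$ lies in the neighborhood (2), and $|B-v|\lesssim\Delta$ there.*

*Proof.* The first claim follows from (7) and (10). In that neighborhood $|B-b|\le5\epsilon R=5\Delta$, so it suffices to control the velocity.

Put $t'=t+\tau$ and $s=t'\delta$. Let $\pi'$ be the posterior at $(t',x+\tau v)$, with mean $b'$ and covariance $\Sigma'$. Put $\bar a=a-b'$. By (9), $|b'-v|\lesssim\Delta$. Since $\mathbb E_{\pi'}e^{su\cdot\bar a}\ge1$,
$$|b_{t'}(x+\tau v+\delta u)-b'|\le|n(u)|,\qquad n(u)=\mathbb E_{\pi'}[\bar a\,e^{su\cdot\bar a}].$$
Let $w(a)=e^{s^2|\bar a|^2/2}$, which is at most $2$ by (10).

**The fluctuation of $n$.** Gaussian hypercontractivity states that the Ornstein–Uhlenbeck operator with correlation $\rho=(\ell-1)^{-1/2}$ maps $L^2$ to $L^\ell$ with norm one. This extends to vector-valued functions because the operator is positive. The function $n-\mathbb En$ is the image of
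$$u\mapsto\mathbb E_{\pi'}\big[\bar a\,w\,\big(e^{su\cdot\bar a/\rho-s^2|\bar a|^2/(2\rho^2)}-1\big)\big].$$
Hence, for independent $a_1,a_2\sim\pi'$,
$$\|n-\mathbb En\|_{L^\ell}^2\le\mathbb E\big[(\bar a_1\cdot\bar a_2)\,w(a_1)w(a_2)\big(e^{(\ell-1)s^2\bar a_1\cdot\bar a_2}-1\big)\big]\le C\ell s^2\|\Sigma'\|_{\rm F}^2 .$$
We have $\Sigma'\preceq\mathbb E_{\pi'}(a-b)(a-b)^\top$. Lemma A.1(b), applied to $((a_1-b)\cdot(a_2-b))^2$, gives $\|\Sigma'\|_{\rm F}^2\le5(\|\Sigma\|_{\rm F}^2+1)$. By (9) and (10),
$$s\|\Sigma'\|_{\rm F}\le C\delta(F+1+hd)\lesssim\Delta .$$
Markov's inequality for the $\ell$-th moment gives $|n-\mathbb En|\lesssim\Delta$ whp.

**The mean of $n$.** Since $\mathbb E_{\pi'}\bar a=0$, we may subtract any constant from $w$ in $\mathbb En=\mathbb E_{\pi'}[\bar aw]$. With Lemma A.1(b) and Cauchy–Schwarz, this gives $|\mathbb En|\le CR\delta^2\big\|t'^2|\bar a|^2\big\|$. Using $t'^2\le2t^2+2\tau^2$, (6) and (9),
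$$\big\|t'^2|\bar a|^2\big\|\le C\Big(\big\|t^2|a|^2\big\|+\|t\,v\cdot a\|+R|b'-v|+h^2R^2\Big)\lesssim1/H .$$
So $|\mathbb En|\lesssim R\epsilon h/H\le\Delta$. $\square$

## B.3 ESTIMATING THE LIKELIHOOD RATIO

Put $g_\tau=B_{t+\tau}(Y_\tau)-v$. The drift $B$ has linear growth. By Girsanov's theorem, the path law of (1) started at $(t,x)$ has density $e^\Psi$ with respect to the proposal, where
$$\Psi=\frac1{\sqrt{2\epsilon}}\int_0^{h'}g_\tau\cdot dW_\tau-\frac1{4\epsilon}\int_0^{h'}|g_\tau|^2d\tau .$$
Write $\hat g$ for the one-call estimate of $B-v$, obtained by replacing $b$ with $G$. We estimate the second integral by $h'$ times the inner product of two independent copies of $\hat g_\tau$, at one uniform time $\tau$.

The left-endpoint sum for the first integral on $2^\ell$ equal subintervals telescopes to
$$g_0\cdot W_{h'}+\sum_{j=0}^{\ell-1}\ \sum_{[\tau_0,\tau_2]}(g_{\tau_1}-g_{\tau_0})\cdot(W_{\tau_2}-W_{\tau_1}).\tag{11}$$
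The inner sum is over the $2^j$ dyadic subintervals of $[0,h']$ at level $j$, and $\tau_1$ is the midpoint.

We estimate $g_0$ by one call. For each $j$ we choose one subinterval uniformly and multiply its term by $2^j$. Subtracting two calls would estimate $g_{\tau_1}-g_{\tau_0}$ too noisily. Instead, we extend the segment to the line
$$\theta\mapsto(t+\tau_0,Y_{\tau_0})+\theta\,(\tau_1-\tau_0,Y_{\tau_1}-Y_{\tau_0}).$$
Let $p$ interpolate $\hat g$ along this line, on $[0,2^{j/2}]$ if $t\le1/2$ and on $[1-2^{j/2},1]$ otherwise. Our estimate of the difference is $p(1)-p(0)$. Assembling these estimates and clipping the result to $[-1,1]$ defines $\hat\Psi$. It uses $O(\ell^2)$ calls.

**Lemma B.3.** *For $A$ large, steps 3–5 of Algorithm 1 sample the transition of (1) up to negligible total variation error.*

*Proof.* **Size.** Each interpolation node has the form in Lemma B.2, with $\delta^2\le3\epsilon h$. So $|\hat g|\lesssim\Delta$ at all nodes whp, and Lemma A.3 gives $|p(1)-p(0)|\lesssim2^{-j/2}\Delta$. This vector is independent of $W_{\tau_2}-W_{\tau_1}$. The contribution of level $j$ is therefore, whp,
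$$\lesssim\epsilon^{-1/2}\cdot2^j\cdot2^{-j/2}\Delta\cdot\sqrt{2^{-j}h}=\Delta\sqrt{h/\epsilon}\le\ell^{-A/2}.$$
The other two terms obey the same bound. For $A$ large, clipping is inactive whp.

**Bias.** On the complex disc required by Lemma A.3, the line has $|\tau|\le7h$. Its displacement $y$ in (5) is a combination of two standard Gaussian vectors with coefficients $O(\sqrt{\epsilon h})$. By (7)–(10), $\|\varphi\|\lesssim\ell^{-A/2}$ on the whole disc whp. By Lemmas A.1(a) and A.3, interpolating the noiseless values recovers $g_{\tau_1}-g_{\tau_0}$ up to $2^{-j/2}$ times a negligible quantity. By (2), replacing $b$ by $\bar b$ at the nodes adds an error of the same form.

Let $\Psi^*$ be the unclipped estimator formed from the exact values and differences of $g$, plus the contributions of the centered noises $G-\bar b$. Then $|\hat\Psi-\Psi^*|$ is negligible whp. Moreover, $\mathbb E[\Psi^*\mid W]$ equals $\Psi$ with its Itô integral replaced by (11).

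We have the global bounds $\|\nabla b\|_{\rm op}\le R^2$ and $|\partial_tb|\le CR^2(|x|+R)$. They give $\mathbb E|\Psi^*|^2\le d^C$, and a mean squared error of at most $d^C2^{-\ell}$ for (11). By Cauchy–Schwarz, $\psi=\mathbb E[\hat\Psi\mid W]$ is therefore within negligible $L^1$ distance of $\Psi$ under the proposal.

**Change of measure.** We must also check that the exceptional paths are rare under the true law. By Lemma B.2, (10) and the polynomial bound on $\mathbb E|g_\tau|^4$, we have $\int_0^{h'}|g|^2/(2\epsilon)<1$ whp under the proposal. Stop the Girsanov martingale when this integral reaches $1$. The stopped martingale has second moment at most $e$. By Cauchy–Schwarz, the true law gives negligible probability to early stopping, and also to the unstopped paths on which $|\psi-\Psi|$ is not negligible. Since $|\psi|\le1$, it follows that $\mathbb E|e^\psi-e^\Psi|$ is negligible.

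**Acceptance.** Given $W$, step 5 accepts with probability
$$\mathbb E\big[((1+\psi)/2)^N\big]=e^{\psi-1}.$$
So the accepted path has density proportional to $e^\psi$. $\square$

The acceptance probability is always at least $e^{-2}$. Steps 3–5 thus use $O(\ell^2)$ calls in expectation from any starting point.

## B.4 COUNTING THE STEPS

Consider an ideal run in which steps 3–5 are replaced by exact transitions. Each test uses only the current state and fresh randomness. By the Markov property, we can realize the ideal run along one solution $X$ of (1), independent of $U$. We attach independent test randomness to every dyadic interval, whether or not it is visited.

There are $O(d^3)$ intervals and $O(\log d)$ levels. Since $X_t$ has the law of $I_t$, whp all left endpoints are typical and Lemma B.1 holds at all of them. At typical points $\kappa+\Gamma\lesssim d^{5/2}$, so the run does not abort.

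Fix a level of length $h\le1$. Because of the random shift, the left endpoints have intensity $1/h$ in $(0,1)$. At most one further interval straddles $0$. By Lemmas B.1 and A.2, the expected number of failed tests at this level is, up to negligible terms, at most
$$1+\frac1h\int_0^1\mathbb P\big(H(\kappa+\Gamma)(t,I_t)\gtrsim1\big)\,dt\lesssim\ell^AR\Delta .$$
The number of visited intervals is at most one plus twice the number of failures. Each costs $O(\ell^2)$ calls in expectation. The ideal run therefore has expected cost at most $\ell^{A+C}R\Delta$.

Finally, couple the real and ideal runs one transition at a time. By Lemma B.3 and a union bound over the intervals, they agree whp. The real run visits $O(d^3)$ intervals in any case, so the exceptional event adds negligible expected cost. The ideal output is $X_1\sim\mu$, and $R\Delta\le2(\Delta\sqrt d+\Delta^2)$. $\square$

# C PROOF OF LEMMA 3.1

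We may assume that $x$ satisfies the first condition in (3), since otherwise $(t,x)$ is never near. Write $s=t^2/4$, $\mathcal C=\mathcal C(t)$ and $b^0=b^0_t(x)$. The posterior under $\nu^0$ is $\pi^0=\mathsf N(b^0,\mathrm{Id}/(4+t^2))$, and
$$\iota(a):=\log\frac{d\pi^0}{d\nu^0}(a)=\mathcal C+\frac{|x|^2}{2(1+s)}-\frac{|x-ta|^2}2 .$$
Under $\pi^0$, we have $x-ta\sim\mathsf N\big(\frac x{1+s},\frac s{1+s}\mathrm{Id}\big)$. For $C_0$ large, Gaussian concentration gives
$$\pi^0(|\iota-\mathcal C|>2r)\le e^{-10\ell}.\tag{12}$$

Give each codeword the weight $w(a)=e^{\iota(a)-M}$. Then $b_t(x)-b^0=V/Z$, where $Z=\sum w(a)$ and $V=\sum w(a)(a-b^0)$. Let $Z_y,V_y$ be these sums restricted to $\iota\le y$, and put $\Phi(y)=\pi^0(\iota\le y)$. Given $M$, independence of the codewords gives
$$\begin{aligned}\mathbb EZ_y&=\Phi(y),&\operatorname{Var}Z_y&\le e^{y-M}\Phi(y),\\ \mathbb EV_y&=\mathbb E_{\pi^0}[(a-b^0)\mathbf 1_{\iota\le y}],\qquad&\mathbb E|V_y-\mathbb EV_y|^2&\le e^{y-M}\,\mathbb E_{\pi^0}[|a-b^0|^2\mathbf 1_{\iota\le y}].\end{aligned}\tag{13}$$
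For a good code, $|a-b^0|\le2\sqrt d$ for every codeword, so $|e_t(x)|\le2\sqrt d$.

**Case 1: $M\le\mathcal C-2r$.** A codeword satisfying (3) has $\iota\ge\mathcal C-r$. Since $\mathbb E_{\nu^0}e^\iota=1$, such a codeword exists with probability at most $e^{M-\mathcal C+r}\le e^{-r}$. This case always applies at $t=1$, which proves the third claim.

**Case 2: $M\ge\mathcal C+3r$.** Take $y=\mathcal C+2r$. By (12) and (13), $\mathbb P(Z<1/2)\le Ce^{-r}$. Since $a-b^0$ is centered under $\pi^0$, Cauchy–Schwarz bounds both $|\mathbb EV_y|$ and $\mathbb E|V-V_y|$ by $\sqrt d\,e^{-5\ell}$. Thus $\mathbb E|V|\le\sqrt d\,(e^{-r/2}+2e^{-5\ell})$, and $\mathbb P(e_t(x)\ne0)\le C\sqrt d\,e^{-4\ell}$.

**Case 3: $\mathcal C-2r<M<\mathcal C+3r$.** This has probability $O(r/d)=O(\sqrt{\ell/d})$ over $M$, which completes the first claim. For the second claim, it remains to show that for each such $M$,
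$$\mathbb E\big[|V/Z|\,\mathbf 1_{\rm good}\big]\le C\ell^{3/2}.\tag{14}$$

*The law of $\iota$ is spread out.* Here $t\ge c$. Under $\pi^0$, we can write $\iota=\xi-\vartheta\chi^2_{d-1}$ with $c\le\vartheta\le1$ and $\xi$ independent of the chi-square variable. The chi-square density $f$ satisfies $f'/f\ge-2\ell/\sqrt d$ on $(0,d+2\ell\sqrt d]$, and $f\le e^{-c\ell^2}$ beyond $d+\ell\sqrt d$. Hence, for all $y$,
$$f(y)\le\frac{C\ell}{\sqrt d}\int_y^\infty f+e^{-c\ell^2}.$$
Averaging over $\xi$ gives $\Phi'\le\alpha\Phi+Ce^{-c\ell^2}$ with $\alpha=C\ell/\sqrt d$. Since $\Phi(\mathcal C+2r)\ge1/2$, Grönwall's inequality yields
$$\Phi(y)\ge e^{-C\ell^{3/2}}\quad\text{and hence}\quad\Phi'(y)\le2\alpha\Phi(y),\qquad\text{for all }y\ge\mathcal C-3r.\tag{15}$$
By (15) and continuity, there is $y_0\in[M-r,M]$ with $e^{y_0-M}=\theta/d$, where $\theta=\Phi(y_0)$.

*Codewords with $\iota\le y_0$.* By (13), $\mathbb P(Z_{y_0}<\theta/2)\le4/d$. This event contributes at most $8/\sqrt d$ to (14).

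Conditioning the Gaussian $\pi^0$ on an event of probability $\theta$ moves its mean by at most $\sqrt{2\log(1/\theta)}$. It leaves the second moment about $b^0$ at most $C(d+\log(1/\theta))$. Both facts follow from Jensen's inequality applied to exponential moments. So (13) and (15) give $\mathbb E|V_{y_0}|\le C\ell^{3/4}\theta$. On $\{Z_{y_0}\ge\theta/2\}$, these codewords therefore contribute at most $C\ell^{3/4}$ to (14).

*Codewords with $\iota>y_0$.* On the same event, each has normalized weight at most $\min\{1,2w/\theta\}$. By (15), $\Phi'(y_0+u)\le2\alpha\theta e^{2\alpha u}$ for $u\ge0$. The expected sum of these normalized weights is thus at most
$$\int_{y_0}^\infty\min\{e^{M-y},2/\theta\}\,\Phi'(y)\,dy\le2\alpha\int_0^\infty\min\{de^{-u},2\}\,e^{2\alpha u}\,du\le C\alpha\log d .$$
Multiplying by $2\sqrt d$ gives a contribution of at most $C\ell^{3/2}$. This proves (14). $\square$
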